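\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NISQ}{\mathsf{NISQ}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\BQP}{\mathsf{BQP}}
\newcommand{\PH}{\mathsf{PH}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rep}{rep}

\title{Nearly Optimal Oracle Separations for NISQ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
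Chen, Cotler, Huang, and Li defined the class $\NISQ$, gave a super-polynomial oracle separation from $\BPP$ at small noise rates, and asked for an exponential one. We give such a separation and nearly determine how large it can be. We first show that at \emph{every} depolarizing rate $\lambda<1$, a constant number of noisy queries to an oracle on $n$ bits solves a problem that needs $2^{\Omega(n)}$ classical queries. Apart from the oracle, the circuits contain only single-qubit gates. Circuits of the same form place $\NISQ$ outside the polynomial hierarchy relative to an oracle, at every $\lambda<1$. For small $\lambda$ we then raise the classical cost to $2^{(1-O(\lambda\log(1/\lambda)))n}$, still against a constant number of noisy queries. The loss $\lambda\log(1/\lambda)$ is optimal up to a constant factor when all queries are made by the noisy device, and up to the logarithm in general. Finally, we show that the unmodified Simon's problem has $\NISQ$ query complexity $2^{\Theta(\lambda n)}$, so it already separates $\NISQ$ from $\BQP$.
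\end{abstract}

\tableofcontents

\section{Introduction}

A quantum device that cannot reset its qubits accumulates noise for as long as it runs. Chen, Cotler, Huang, and Li~\cite{CCHL} modeled such noisy intermediate-scale devices~\cite{Pre} by the complexity class $\NISQ$. In their model, a classical computer repeatedly runs quantum circuits in which every qubit is depolarized at a constant rate $\lambda$ after every layer. All qubits are prepared at the start of a circuit and measured at its end.

Their main result is that there are oracles separating $\BPP$ from $\NISQ$, and $\NISQ$ from $\BQP$. The first separation runs Simon's algorithm~\cite{Sim} under a concatenated code. Supplying that code with clean qubits is expensive, so an oracle on $n$ bits can hold only a Simon instance on $n^{o(1)}$ bits. The classical lower bound is therefore $2^{n^{o(1)}}$. The construction also needs long-range gates and a noise rate below a fault-tolerance threshold. The authors asked whether the separation can be made exponential, whether it survives geometric locality, and how hard the original Simon's problem is for $\NISQ$. Chia, Hsieh, Hung, and Kuo~\cite{CHHK} later asked for a separation from the polynomial hierarchy at constant noise. This paper answers these four questions.

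\paragraph{Measuring the separation.}
Any property of an oracle on $n$ bits can be decided with $2^n$ classical queries. Without noise, a constant number of quantum queries can do the work of $2^{(1-\varepsilon)n}$ classical ones, for any $\varepsilon>0$~\cite{BS,SSW}. We therefore ask a quantitative question: how much of this exponent is lost at noise rate $\lambda$? We show that some of it is always lost, that some of it remains whenever $\lambda<1$, and that the loss at small $\lambda$ is linear in $\lambda$ up to a logarithm.

\section{Main Results}

Section~\ref{sec:every} gives separations that hold at every noise rate. Section~\ref{sec:largest} bounds the largest separation from both sides, and Section~\ref{sec:simon} treats Simon's problem. The model is that of~\cite{CCHL}, recalled in Appendix~\ref{app:model}. All proofs are in the appendices.

Throughout, $n$ is the input length of the oracle, $\lambda$ is fixed as $n$ grows, $h$ is the binary entropy function, and
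\[
p_j=\tfrac12\bigl(1-(1-\lambda)^j\bigr)
\]
is the probability that $j$ layers of noise flip a bit. A $\NISQ_\lambda$ algorithm is \emph{device-only} if it makes all of its queries inside noisy circuits. A circuit is \emph{elementary} if it consists of a layer of single-qubit gates, one oracle call, and another layer of single-qubit gates.

\subsection{Exponential separations at every noise rate}\label{sec:every}

\begin{theorem}[Exponential separation]\label{thm:exp}
Let $0<\lambda<1$ and $0<c<\frac12(1-h(p_4))$. There is a query problem on oracles $\bits^n\to\bits$ that requires $\Omega(2^{cn})$ randomized classical queries, and that a polynomial-time device-only $\NISQ_\lambda$ algorithm solves by running $O(1)$ elementary circuits.
\end{theorem}

\begin{theorem}[Polynomial hierarchy]\label{thm:ph}
There are a classical oracle $O$ and a language $L\notin\PH^O$ such that, for every $\lambda<1$, a polynomial-time $\NISQ_\lambda$ algorithm with access to $O$ decides $L$ using only elementary circuits. In particular, $\NISQ^O\not\subseteq\PH^O$.
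\end{theorem}

Elementary circuits have no two-qubit gates, so both theorems hold under any geometric restriction on the gates. As in~\cite{CCHL}, an oracle call is a single layer, with noise before and after it. This convention matters at high noise, where $\lambda\ge2/3$ already destroys all entanglement between layers.

The proofs use the fact that depolarizing noise in a Fourier sampling circuit only flips bits of the sample or switches the query off. If the Fourier spectrum of the oracle lies in a classical code, the classical computer can correct the first effect and detect the second.

\subsection{The largest possible separation}\label{sec:largest}

The exponent in Theorem~\ref{thm:exp} is below $1/2$. With two-qubit gates and several queries per circuit, it can be brought close to $1$.

\begin{theorem}[Nearly maximal separation]\label{thm:max}
There is an absolute constant $K$ such that the following holds for all sufficiently small $\lambda>0$. Some query problem on oracles with $n$ input bits and at most $n$ output bits requires
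\[
2^{(1-K\lambda\log(1/\lambda))n}
\]
randomized classical queries, and is solved by a polynomial-time device-only $\NISQ_\lambda$ algorithm with $O_\lambda(1)$ queries and circuits of depth $O_\lambda(1)$.
\end{theorem}

We encode $k$-fold Forrelation, with $k\approx1/\lambda$, in one block of a high-rate CSS code. Each oracle call applies a logical phase and also reports the current bit-flip error. A round of error correction then takes three layers, and clean qubits cost only a constant factor. One fault cannot be corrected in this way: noise on the answer qubit can cancel the phase. We make the oracle leave a record of this event and discard the affected runs.

In the other direction, noise lowers the exponent for every problem.

\begin{theorem}[Classical simulation]\label{thm:sim}
Let $0<\lambda\le1$, and suppose a $\NISQ_\lambda$ algorithm solves a query problem with $2^{o(n)}$ queries. Then the randomized query complexity of the problem is at most
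\begin{enumerate}
\item[(a)] $2^{(1-\lambda+o(1))n}$;
\item[(b)] $2^{(1-\frac12h(\lambda/2)+o(1))n}$, if the algorithm is device-only.
\end{enumerate}
\end{theorem}

Part (a) holds because a noisy query is confined to a random subcube. For part (b), we replace the oracle by a sparse random sample of its entries. The variance of the resulting estimate comes from collisions between the queries of two copies of the algorithm, and noise makes collisions rare.

To summarize, let $\gamma(\lambda)$ be the supremum of all $c$ such that some query problem has a polynomial-time $\NISQ_\lambda$ algorithm but needs $2^{cn}$ randomized queries for infinitely many $n$. Define $\gamma_{\rm dev}(\lambda)$ in the same way for device-only algorithms. Theorems~\ref{thm:exp}, \ref{thm:max}, and~\ref{thm:sim} give the following.

\begin{corollary}\label{cor:gamma}
For every $0<\lambda<1$ we have $0<\gamma_{\rm dev}(\lambda)\le\gamma(\lambda)\le1-\lambda$. As $\lambda\to0$,
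\[
\gamma_{\rm dev}(\lambda)=1-\Theta\bigl(\lambda\log(1/\lambda)\bigr).
\]
\end{corollary}

\subsection{Simon's original problem}\label{sec:simon}

The separation of $\NISQ$ from $\BQP$ in~\cite{CCHL} uses a Simon oracle that has been made fragile: it answers only when $n$ extra input bits are all zero. We show that this modification is unnecessary.

\begin{theorem}[Simon's problem]\label{thm:simon}
For every $0<\lambda\le1$, the $\NISQ_\lambda$ query complexity of Simon's problem on $n$ bits is $2^{\Theta(\lambda n)}$. In particular, it is $\Omega\bigl((1-\lambda/2)^{-n/3}\bigr)$.
\end{theorem}

This lower bound and Theorem~\ref{thm:sim} use only the noise on the input register just before each quantum query. They hold even if all other gates and all memory are perfect.

\section{Related Work}

\paragraph{Separations for noisy circuits.}
After~\cite{CCHL}, Chia et al.~\cite{CHHK} used the Deutsch--Jozsa problem to separate $\NISQ$ from $\mathsf{NP}$; that problem is easy for $\BPP$. They also obtained a separation from $\PH$ when the noise rate is of order $(\log n)/n$ and noise acts only before the oracle. Their oracles are unencoded, whereas ours, like that of~\cite{CCHL}, are encoded. Cotler, Gong, and Kannan~\cite{CGK} separated $\NISQ$ from noisy fault-tolerant computation. Anshu, Chen, Liu, Nguyen, and Pattison~\cite{ACLNP} recently showed that noisy circuits without fresh qubits can simulate constant-depth circuits with fan-out, and hence can factor. That result needs no oracle and is incomparable with ours. It uses all-to-all gates, noise below a threshold, and an encoding of vanishing rate.

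\paragraph{Noisy queries.}
Shen and Choi~\cite{SC} distill ideal queries from queries followed by qubit-wise noise, using a perfect quantum computer. They deduce that Simon's problem and $k$-fold Forrelation keep an advantage at low noise. Their protocol uses exponentially many noisy queries per ideal query, so this advantage is polynomial. Their lower bound concerns a class of distillation protocols, while Theorem~\ref{thm:simon} concerns all algorithms. Noise that affects a query as a whole is studied in~\cite{HLS,ARS}, among others. Under global depolarizing noise Simon's problem stays easy~\cite{CFL}. May, Schlieper, and Schwinger~\cite{MSS} relate noisy runs of Simon's circuit to learning parity with noise.

\paragraph{Techniques.}
The classical hardness in Theorems~\ref{thm:exp}--\ref{thm:max} is inherited from Forrelation~\cite{AA}, through the theorems of Raz and Tal~\cite{RT} and Bansal and Sinha~\cite{BS}. Theorems~\ref{thm:exp} and~\ref{thm:ph} combine two earlier ideas. Bremner, Montanaro, and Shepherd~\cite{BMS} protected IQP circuits against output noise with a classical linear code. Buzet and Chailloux~\cite{BC} used a quadratic form to solve Forrelation with IQP circuits, and Lemma~\ref{lem:quad} is a version of their identity. Theorem~\ref{thm:max} uses the codes of Calderbank and Shor~\cite{CS} and the majority-vote purification of Aharonov, Ben-Or, Impagliazzo, and Nisan~\cite{ABIN}. The latter, and the idea of letting the oracle decode its input, also appear in~\cite{CCHL}. Random sparsification was used to simulate noiseless queries in~\cite{AA,BGGS}, where the saving in the exponent vanishes as the number of queries grows. In Theorem~\ref{thm:sim}(b) it persists for $2^{o(n)}$ queries.

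\section{Outlook}

Our bounds do not determine the order of $1-\gamma(\lambda)$, which lies between $\lambda$ and $O(\lambda\log(1/\lambda))$. The proof of Theorem~\ref{thm:sim}(b) estimates an acceptance probability. To follow an algorithm that also makes exact classical queries, one seems to need samples from its circuits. At high noise our bounds place $\gamma(\lambda)$ between $\Omega((1-\lambda)^8)$ and $1-\lambda$, and the correct power is open. It would also be interesting to know whether elementary circuits, chosen adaptively, can reach an exponent above $1/2$.

\appendix

\section{The Model}\label{app:model}

\subsection{NISQ algorithms with oracle access}

The depolarizing channel is $D_\lambda[\rho]=(1-\lambda)\rho+\lambda\tr(\rho)I/2$. We use two descriptions of it. In the \emph{Pauli picture}, each of $X,Y,Z$ is applied with probability $\lambda/4$. In the \emph{replacement picture}, with probability $\lambda$ the qubit is discarded and replaced by a uniformly random computational basis state. The channel commutes with single-qubit unitaries.

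An oracle $F:\bits^n\to\bits^{n'}$ acts on a fixed \emph{input register} and \emph{answer register} by $U_F\ket{x}\ket{y}=\ket{x}\ket{y+F(x)}$. Arithmetic on bit strings is over $\F_2$, and $|x|$ is Hamming weight.

\begin{definition}[$\NISQ_\lambda$ algorithm~\cite{CCHL}]
A \emph{$\lambda$-noisy circuit} starts from the all-zero state, applies a sequence of layers, and measures every qubit in the computational basis. A layer is either $U_F\otimes I$ or a tensor product of one- and two-qubit gates. The channel $D_\lambda$ acts on every qubit before the first layer and after each layer. A \emph{$\NISQ_\lambda$ algorithm} is a probabilistic Turing machine that can run such circuits and query $F$ classically. Its running time includes the sizes of the circuits. Its query count is the worst-case number of oracle layers and classical queries. The class $\NISQ^O$ consists of the languages decided with bounded error in polynomial time, for some constant $\lambda>0$.
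\end{definition}

A \emph{query problem} specifies disjoint sets of yes-oracles and no-oracles for infinitely many $n$. An algorithm solves it if it is correct with probability at least $2/3$ on each of these oracles.

\subsection{Algorithms with noise only at the queries}

Our negative results hold in a stronger model.

\begin{definition}[Noisy-query algorithm]
A \emph{$T$-query noisy-query algorithm} alternates between $T$ quantum queries and $T$ classical queries, with arbitrary oracle-independent channels in between. A quantum query applies $D_\lambda^{\otimes n}$ to the input register and then applies $U_F$. A classical query measures the input register and then applies $U_F$. In the \emph{device-only} version the classical queries are omitted.
\end{definition}

Every oracle layer of a noisy circuit is preceded by noise. Hence a $\NISQ_\lambda$ algorithm with $T$ queries becomes a $T$-query noisy-query algorithm once we insert dummy queries on scratch qubits. The same holds for the device-only versions.

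\section{Preliminaries}

\subsection{Forrelation}

For $f:\bits^\ell\to\bits$, let $Z_f\ket u=(-1)^{f(u)}\ket u$ and $\widehat f(y)=2^{-\ell}\sum_u(-1)^{f(u)+u\cdot y}$. The numbers $\widehat f(y)^2$ sum to one. The $k$-fold Forrelation of $f_1,\dots,f_k$ is
\[
\Phi(f_1,\dots,f_k)=\bra{0^\ell}H^{\otimes\ell}Z_{f_k}H^{\otimes\ell}\cdots H^{\otimes\ell}Z_{f_1}H^{\otimes\ell}\ket{0^\ell}\in[-1,1].
\]
In particular, $\Phi(f,g)=2^{-3\ell/2}\sum_{u,v}(-1)^{f(u)+u\cdot v+g(v)}$.

\begin{theorem}[Corollary 1.4 of~\cite{BS}]\label{thm:BS}
Fix $k\ge2$ and let $\delta_k=2^{-5k}$. Deciding with error at most $1/3$ whether $\Phi\ge\delta_k$ or $|\Phi|\le\delta_k/2$ requires $\Omega_k\bigl((2^\ell/\ell)^{1-1/k}\bigr)$ randomized queries to $f_1,\dots,f_k$.
\end{theorem}

\begin{theorem}[\cite{RT}]\label{thm:RT}
There are a constant $c_0>0$ and, for all large $\ell$, a distribution $\mathcal D_\ell$ on pairs $(f,g)$ with $\E_{\mathcal D_\ell}\Phi(f,g)\ge c_0/\ell$ and the following property. Any unbounded fan-in Boolean circuit of constant depth and size $2^{\mathrm{poly}(\ell)}$, given the two truth tables, distinguishes $\mathcal D_\ell$ from uniform with advantage at most $\mathrm{poly}(\ell)\,2^{-\ell/2}$.
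\end{theorem}

\subsection{Codes and clean qubits}

\begin{theorem}[\cite{For}]\label{thm:forney}
Let $0<p<1/2$ and $R<1-h(p)$. There is an infinite, polynomial-time constructible family of binary linear codes of rate at least $R$ with a polynomial-time decoder. For every codeword, the decoder recovers it with probability $1-o(1)$ after each bit is flipped independently with probability $p$.
\end{theorem}

The next two lemmas are standard. We prove the versions we need in Appendix~\ref{app:defer}.

\begin{lemma}[CSS codes~\cite{CS}]\label{lem:css}
Let $0<\theta<1/2$, $r=\lceil h(\theta)m\rceil+2$, and $\ell=m-2r>0$. For $b\in\bits$ there are injective linear maps $E_b:\F_2^\ell\to\F_2^m$ and $r$-dimensional subspaces $S_b$ such that the sum $C_b=\operatorname{im}E_b\oplus S_b$ is direct and has minimum distance greater than $\theta m$, and the isometries
\[
V_b\ket u=2^{-r/2}\sum_{z\in S_b}\ket{E_bu+z}
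\]
satisfy $H^{\otimes m}V_b=V_{1-b}H^{\otimes\ell}$.
\end{lemma}

\begin{lemma}[Clean qubits~\cite{ABIN}]\label{lem:clean}
There is an absolute constant $K_0$ such that, for all sufficiently small $\lambda$ and every $t\ge0$ divisible by $3$, a randomly chosen $\lambda$-noisy circuit of depth $t$ on at most $3^t$ qubits leaves a designated qubit in the state $(1-\beta)\proj0+\beta\proj1$, with $\beta\le K_0\lambda$. Its gates lie only in layers whose index is divisible by $3$.
\end{lemma}

\subsection{Random subcubes}

\begin{lemma}\label{lem:cube}
A $T$-query noisy-query algorithm is a mixture, with oracle-independent weights, of algorithms whose $t$-th quantum query is supported on a fixed subcube $\Omega_t\subseteq\bits^n$ for every oracle. The codimension of $\Omega_t$ has distribution $\mathrm{Bin}(n,\lambda)$.
\end{lemma}

\begin{proof}
Use the replacement picture. For each $t$, sample in advance the positions that are replaced before the $t$-th quantum query and the bits that replace them. Let $\Omega_t$ be the set of strings with those bits in those positions.
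\end{proof}

\section{Exponential Separations at Every Noise Rate}

This section proves Theorems~\ref{thm:exp} and~\ref{thm:ph}. We first protect Fourier sampling from noise, and then express Forrelation as an average over Fourier samples.

\subsection{Encoded Fourier sampling}

Let $\varphi:\bits^d\to\bits$, and let $G\in\F_2^{(d+1)\times n}$ have full row rank. Writing $Gx=(a,u)$ with $a\in\bits$, define
\[
F_{G,\varphi}(x)=a+\varphi(u).
\]
Consider the elementary circuit that applies $H$ to each input qubit and $HX$ to the answer qubit, calls $F_{G,\varphi}$, and applies $H$ to each input qubit. Let $\kappa=1-p_2\ge1/2$.

\begin{lemma}\label{lem:fourier}
The measured input register is distributed as $G^{\mathsf T}w+e$. Here the bits of $e$ equal $1$ with probability $p_4$, independently of each other and of $w$. With probability $\kappa$ we have $w=(1,y)$, where $y$ has distribution $\widehat\varphi(y)^2$. Otherwise $w=0$.
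\end{lemma}

\begin{proof}
Two layers of noise precede the oracle call. At the call, the input register is therefore in the state $Z^{e'}\ket{+}^{\otimes n}$, where the bits of $e'$ are independent and equal $1$ with probability $p_2$. Independently, the answer qubit is $\ket-$ with probability $\kappa$ and $\ket+$ otherwise. Commute the third layer of noise past the final Hadamards. The last two layers of noise then flip each measured bit independently with probability $p_2$; call these flips $e''$.

If the answer qubit is $\ket+$, the oracle acts trivially and the outcome is $e'+e''$. If it is $\ket-$, the oracle multiplies $\ket x$ by
\[
(-1)^{F_{G,\varphi}(x)}=\sum_y\widehat\varphi(y)(-1)^{x\cdot G^{\mathsf T}(1,y)}.
\]
The Hadamards then produce $\sum_y\widehat\varphi(y)\ket{G^{\mathsf T}(1,y)+e'}$. These basis states are distinct because $G^{\mathsf T}$ is injective. Finally, each bit of $e=e'+e''$ equals $1$ with probability $2p_2(1-p_2)=p_4$.
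\end{proof}

\subsection{Forrelation from Fourier samples}

Let $\ell$ be even and split $u\in\bits^\ell$ into halves $(u',u'')$. Put $Q(u)=u'\cdot u''$ and $Ju=(u'',u')$. Given $f,g:\bits^\ell\to\bits$, define $\varphi=\varphi_{f,g}$ on $\ell+1$ bits by
\[
\varphi(0,u)=f(u)+Q(u),\qquad\varphi(1,u)=g(Ju)+Q(u).
\]

\begin{lemma}[cf.~\cite{BC}]\label{lem:quad}
$\sum_{b\in\bits}\sum_{y\in\bits^\ell}(-1)^{b+Q(y)}\,\widehat\varphi(b,y)^2=\Phi(f,g)$.
\end{lemma}

\begin{proof}
Write $\varphi_c=\varphi(c,\cdot)$. Since $\widehat\varphi(b,y)=\frac12(\widehat{\varphi_0}(y)+(-1)^b\widehat{\varphi_1}(y))$, the left side equals
\[
\sum_y(-1)^{Q(y)}\widehat{\varphi_0}(y)\widehat{\varphi_1}(y)
=2^{-2\ell}\sum_{u,v}(-1)^{\varphi_0(u)+\varphi_1(v)}\sum_y(-1)^{Q(y)+y\cdot(u+v)}.
\]
Summing over $y'$ first shows that the inner sum is $2^{\ell/2}(-1)^{Q(u+v)}$. Also $Q(u)+Q(v)+Q(u+v)=u\cdot Jv$. The expression is thus $2^{-3\ell/2}\sum_{u,v}(-1)^{f(u)+u\cdot Jv+g(Jv)}=\Phi(f,g)$.
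\end{proof}

Suppose that a decoder recovers $w$ from $G^{\mathsf T}w+e$ with failure probability at most $\varepsilon$ for every $w$. Run the circuit on $F_{G,\varphi_{f,g}}$ and decode the outcome as $(a,b,y)$. Set $\xi=0$ if $a=0$, and $\xi=(-1)^{b+Q(y)}$ if $a=1$. The two lemmas give
\begin{equation}\label{eq:xi}
|\xi|\le1,\qquad\bigl|\E\,\xi-\kappa\,\Phi(f,g)\bigr|\le2\varepsilon.
\end{equation}

\subsection{NISQ vs. BPP}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Choose $R$ with $2c<R<1-h(p_4)$, and take the codes of Theorem~\ref{thm:forney} for $p=p_4$. Passing to a subcode, we may assume that the dimension is $\ell+2$, with $\ell$ even and $\ell\ge Rn-3$. Let $G$ be a generator matrix. For large $n$, the yes-oracles are the $F_{G,\varphi_{f,g}}$ with $\Phi(f,g)\ge\delta_2$, and the no-oracles are those with $|\Phi(f,g)|\le\delta_2/2$.

By~\eqref{eq:xi}, the means of $\xi$ in the two cases are separated by at least $\delta_2/4-o(1)$. An average of $O(1)$ samples therefore decides the problem. A classical query to the oracle can be answered with one query to $f$ or $g$. By Theorem~\ref{thm:BS}, a classical algorithm needs $\Omega(\sqrt{2^\ell/\ell})=\Omega(2^{cn})$ queries.
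\end{proof}

\subsection{NISQ vs. PH}

\begin{proof}[Proof of Theorem~\ref{thm:ph}]
For even $\ell$, let $M$ be the power of two in $[\ell^3,2\ell^3)$. An \emph{instance} is a list of $M$ pairs $(f_i,g_i)$. Let $\overline\Phi$ be the average of their Forrelations. It is a yes-instance if $\overline\Phi\ge2c_0/(3\ell)$, and a no-instance if $\overline\Phi\le c_0/(3\ell)$.

A uniform pair has $\E\,\Phi=0$. By Hoeffding's inequality, with probability $1-e^{-\Omega(\ell)}$ a uniform list is a no-instance, and a list drawn from $\mathcal D_\ell^M$ is a yes-instance. Changing one pair at a time and applying Theorem~\ref{thm:RT}, a circuit of constant depth and size $2^{\mathrm{poly}(\ell)}$ distinguishes these distributions with advantage at most $M\,\mathrm{poly}(\ell)2^{-\ell/2}=o(1)$. So for large $\ell$, any such circuit errs on some yes- or no-instance.

\emph{The oracle.} An instance is encoded at input length $2\ell^2+2\ell$. An input $(x,\sigma)$ consists of blocks of $\ell$ bits, with $\ell+2$ blocks in $x$ and $\ell$ blocks in $\sigma$. Let $G$ map $x$ to its block parities, so that $G^{\mathsf T}$ repeats each bit $\ell$ times. The block majorities of $\sigma$, with ties read as $0$, form an integer; let $i(\sigma)$ be its residue modulo $M$. Define
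\[
O(x,\sigma)=F_{G,\varphi_{f_i,g_i}}(x),\qquad i=i(\sigma).
\]
At all other lengths $O$ is zero. Each value $O(x,\sigma)$ is one bit of the instance or its negation. Let $L$ be the set of $1^\ell$ whose instance is a yes-instance.

\emph{The algorithm.} Fix $\lambda<1$. Choose $i$ uniformly, and use $X$ gates in the first layer to write its repetition encoding into $\sigma$. Run the circuit of Lemma~\ref{lem:fourier} on the remaining qubits. At the call, $\sigma$ is a basis state whose bits are wrong independently with probability $p_2<1/2$. Hence $i(\sigma)=i$ except with probability $e^{-\Omega_\lambda(\ell)}$. Since $p_4<1/2$, majority decoding of the outcome also fails with probability $e^{-\Omega_\lambda(\ell)}$. By~\eqref{eq:xi}, $\E\,\xi=\kappa\overline\Phi\pm e^{-\Omega_\lambda(\ell)}$, so $O(\ell^2)$ runs decide $L$ for all large $\ell$. The finitely many other answers are stored in a table.

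\emph{Diagonalization.} Start with a no-instance for every even $\ell$, and enumerate the $\PH$ oracle machines. For each machine in turn, choose a new large even $\ell$ such that $2\ell^2+2\ell$ exceeds every length that earlier machines can query on their chosen inputs. Hold the other instances fixed. The machine's answer on $1^\ell$ is then computed from the instance by a circuit of constant depth and size $2^{\mathrm{poly}(\ell)}$~\cite{FSS}. Install a yes- or no-instance on which it errs. Later stages do not change this answer, so $L\notin\PH^O$. Neither $O$ nor $L$ depends on $\lambda$.
\end{proof}

\section{A Nearly Maximal Separation}

This section proves Theorem~\ref{thm:max}. Let $\lambda$ be sufficiently small, let $m$ be large, and set
\[
k=\lceil1/\lambda\rceil,\qquad K_1=K_0+6,\qquad\theta=12K_1\lambda,\qquad\nu=\lceil\sqrt m\,\rceil.
\]
Take $r,\ell,E_b,S_b,C_b,V_b$ from Lemma~\ref{lem:css}. Subscripts of these codes and of their decoding maps are read modulo $2$.

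\subsection{The oracle}

Choose a minimum-weight \emph{leader} in each coset of $C_b$. Every $x\in\F_2^m$ then has a unique decomposition
\[
x=\err_b(x)+E_b\val_b(x)+z,
\]
where $\err_b(x)$ is a leader, $\val_b(x)\in\F_2^\ell$, and $z\in S_b$. Every string of weight at most $\theta m/2$ is a leader.

The input register has three parts: the \emph{data} $x$ of $m$ bits, the \emph{flag} $\eta$ of $\nu$ bits, and the \emph{selector} $\sigma$, made of $k+1$ blocks of $\nu$ bits. Thus $n=m+(k+2)\nu=(1+o(1))m$. The answer register has $m$ \emph{syndrome} qubits and one \emph{phase} qubit. We say that $\sigma$ \emph{selects} $j$ if block $j$ is the only block with a strict majority of ones. Given $f_1,\dots,f_k:\bits^\ell\to\bits$, define
\[
F(x,\eta,\sigma)=\begin{cases}
\bigl(\err_j(x),\ f_j(\val_j(x))+\eta_1+\dots+\eta_\nu\bigr)&\text{if $\sigma$ selects $j\le k$},\\
(1^m,\,0)&\text{if $\sigma$ selects $k+1$ and $\val_{k+1}(x)=0$},\\
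(0^m,\,0)&\text{otherwise}.
\end{cases}
\]
The problem is to decide whether $\Phi=\Phi(f_1,\dots,f_k)$ satisfies $\Phi\ge\delta_k$ or $|\Phi|\le\delta_k/2$.

\subsection{The circuit}

The circuit has rounds $j=1,\dots,k+1$, each of three layers. For round $j$, and for each flag, selector, syndrome, and phase position, a separate copy of Lemma~\ref{lem:clean} with $t=3(j-1)$ prepares a spare qubit. These preparations have no gates in the oracle layers. Round $j$ is as follows.
\begin{enumerate}
\item Apply $H$ to each data qubit. Swap the spare qubits into their positions. As part of the same two-qubit gates, apply $H$ to each new flag qubit, $X$ to each new qubit of selector block $j$, and $HX$ to the new phase qubit.
\item Call the oracle.
\item If $j\le k$, apply a CNOT from syndrome qubit $i$ to data qubit $i$, for each $i\in[m]$. If $j=k+1$, instead apply $H$ to the flag qubits of rounds $1,\dots,k$.
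\end{enumerate}
Qubits that have been swapped out are otherwise idle. A run is \emph{kept} if, for every $j\le k$, most of the flag qubits of round $j$ are measured as $1$. Its \emph{result} is the majority of the measured syndrome qubits of round $k+1$.

The circuit has depth $3(k+1)$ and $O_\lambda(n)$ qubits. It does not depend on the codes, which appear only in the oracle, so it can be written down in polynomial time.

\subsection{Propagation of errors}

We work in the Pauli picture and trace out the other qubits of the preparation circuits. An \emph{error pattern} specifies the basis state in which each spare qubit is supplied, and all Pauli errors outside the preparation circuits. Given a pattern, the selector and syndrome qubits enter each call in computational basis states. The flag and phase qubits enter in states $\ket\pm$. Let $t_j=1$ if the phase qubit enters call $j$ as $\ket-$, and $t_j=0$ otherwise.

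If $j\le k$ and the selector selects $j$, then call $j$ applies $Z^{t_j}$ to each flag qubit. On the data and syndrome qubits it acts as
\begin{equation}\label{eq:call}
\ket x\ket y\longmapsto(-1)^{t_jf_j(\val_j(x))}\ket x\ket{y+\err_j(x)}.
\end{equation}
Each flag qubit of round $j$ is therefore measured as $t_j$ plus an error bit determined by the pattern.

Let $B_0\subseteq[m]$ be the set of data positions hit by the initial noise. For $j\ge1$, put $i$ in $B_j$ if syndrome qubit $i$ of round $j$ is supplied as $\ket1$, or if data or syndrome position $i$ is hit in one of the three noise layers of round $j$. Call a pattern \emph{good} if
\begin{enumerate}
\item[(i)] $|B_j|\le2K_1\lambda m$ for $0\le j\le k+1$;
\item[(ii)] the selector selects $j$ at call $j$, for every $j$;
\item[(iii)] for every $j\le k$, fewer than half of the flag error bits of round $j$ equal $1$.
\end{enumerate}

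\begin{lemma}\label{lem:good}
The pattern is good with probability $1-o(1)$, and $\Pr[t_1=\dots=t_k=1]\ge2^{-k}$.
\end{lemma}

\begin{proof}
Each position lies in $B_j$ independently with probability at most $(K_0+6)\lambda=K_1\lambda$. Each selector or phase qubit is wrong at its call independently with probability at most $(K_0+1)\lambda\le1/4$. This gives the second claim. The flag error bits are independent, and each equals $1$ with probability at most $\frac12-\frac12(1-2K_0\lambda)(1-\lambda)^{3(k+1)}$, a constant below $1/2$. Hoeffding's inequality and a union bound over $O(k^2)$ events give the first claim.
\end{proof}

Define the logical states $\ket{\psi_1}=\ket+^{\otimes\ell}$ and $\ket{\psi_{j+1}}=H^{\otimes\ell}Z_{f_j}^{t_j}\ket{\psi_j}$.

\begin{lemma}\label{lem:run}
Given a good pattern, the run is kept exactly when $t_1=\dots=t_k=1$, and its result is $1$ with probability $|\langle0^\ell|\psi_{k+1}\rangle|^2$.
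\end{lemma}

\begin{proof}
The first claim follows from (ii) and (iii). For the second, we show by induction that, up to a global phase, the data enters call $j$ in the state
\begin{equation}\label{eq:inv}
X^{a_j}Z^{c_j}V_j\ket{\psi_j},\qquad a_j\text{ a leader for }C_j,\quad\operatorname{supp}c_j\subseteq B_{j-1}\cup B_j.
\end{equation}

At the first call the data is $Z^{c_1}\ket+^{\otimes m}$ with $\operatorname{supp}c_1\subseteq B_0\cup B_1$. Since $V_1\ket{\psi_1}$ is the uniform superposition over $C_1$, this state equals
\[
2^{-r/2}\sum_{a\text{ leader}}\pm X^aZ^{c_1}V_1\ket{\psi_1}.
\]
By~\eqref{eq:call}, the call adds $a$ to the syndrome qubits. Afterwards those qubits are only used as controls, swapped out, hit by fixed Pauli errors, and measured. Different terms thus lead to different measurement outcomes and never interfere. We may analyze one term $a_1=a$ at a time, which gives~\eqref{eq:inv} for $j=1$.

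Assume~\eqref{eq:inv} for some $j\le k$. The data is supported on strings $x=a_j+E_ju+z$ with $z\in S_j$. On these, $\err_j(x)=a_j$ and $\val_j(x)=u$. So~\eqref{eq:call} applies the logical operator $Z_{f_j}^{t_j}$ and adds the fixed string $a_j$ to the syndrome qubits, which stay in a basis state. When the CNOTs are applied, that basis state differs from $a_j$ only inside $B_j$. The CNOTs therefore cancel $a_j$ outside $B_j$. At the end of round $j$, the $X$-error on the data is supported in $B_j$, and the $Z$-error in $B_{j-1}\cup B_j$.

The Hadamards of round $j+1$ exchange the two kinds of error. By Lemma~\ref{lem:css}, they also turn $V_jZ_{f_j}^{t_j}\ket{\psi_j}$ into $V_{j+1}\ket{\psi_{j+1}}$. After the next noise layer,
\[
\operatorname{supp}c_{j+1}\subseteq B_j\cup B_{j+1},\qquad\operatorname{supp}a_{j+1}\subseteq B_{j-1}\cup B_j\cup B_{j+1}.
\]
By (i), $|a_{j+1}|\le6K_1\lambda m=\theta m/2$, so $a_{j+1}$ is a leader. This completes the induction.

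By~\eqref{eq:inv} for $j=k+1$, the last call flips all syndrome qubits on a component of squared norm $|\langle0^\ell|\psi_{k+1}\rangle|^2$, and flips none on the orthogonal component. Errors on these qubits lie in $B_{k+1}$, which has size less than $m/2$, so they do not change the majority.
\end{proof}

\subsection{Completing the argument}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
If $t_1=\dots=t_k=1$, then $\langle0^\ell|\psi_{k+1}\rangle=\Phi$. By Lemmas~\ref{lem:good} and~\ref{lem:run}, a run is kept with probability at least $2^{-k}-o(1)$, and a kept run has result $1$ with probability $\Phi^2\pm o(1)$. Hence $2^{O(k)}$ runs distinguish $\Phi^2\ge\delta_k^2$ from $\Phi^2\le\delta_k^2/4$. The algorithm is device-only and makes $2^{O(1/\lambda)}$ queries.

A classical query to $F$ can be answered with at most one query to $f_1,\dots,f_k$. Since $\ell=(1-2h(\theta)-o(1))n$, Theorem~\ref{thm:BS} gives the classical lower bound
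\[
2^{(1-\lambda)(1-2h(12K_1\lambda)-o(1))n}\ge2^{(1-K\lambda\log(1/\lambda))n}
\]
for an absolute constant $K$ and all large $m$.
\end{proof}

\section{Classical Simulation}

This section proves Theorem~\ref{thm:sim}. Fix a $T$-query noisy-query algorithm and put
\[
\tau=\sqrt{\tfrac n2\ln(100T)}.
\]
By Hoeffding's inequality, a binomial variable with $n$ trials falls more than $\tau$ below its mean with probability at most $1/(100T)$.

\subsection{General algorithms}

\begin{lemma}\label{lem:sima}
The output of the algorithm can be sampled within total variation distance $1/100$ using at most $T+T2^{(1-\lambda)n+\tau}$ classical queries.
\end{lemma}

\begin{proof}
Sample the subcubes of Lemma~\ref{lem:cube}. Abort if one has codimension below $\lambda n-\tau$, which happens with probability at most $1/100$. Otherwise, read $F$ on all of them. This determines the action of every quantum query. Now simulate the algorithm by tracking its density matrix. At each classical query, sample the measurement outcome and query $F$ at that point.
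\end{proof}

\subsection{Device-only algorithms}

Write $p=\lambda/2$. In the Pauli picture, the noise before a query is $X^eZ^z$ up to a phase, where the bits of $e$ are independent and equal $1$ with probability $p$. Let $\mathcal N$ be this Pauli channel conditioned on $|e|\ge pn-\tau$. Using $\mathcal N$ at all $T$ queries changes the acceptance probability by at most $1/100$. Since $p\le1/2$, under $\mathcal N$ each value of $e$ has probability at most
\[
\zeta=2\cdot2^{-h(p)n}\Bigl(\frac{1-p}p\Bigr)^{\tau}.
\]
Consider two copies of the algorithm's registers. Let $P=\sum_x\proj{x,x}$ act on the two input registers, and as the identity elsewhere.

\begin{lemma}[Collisions are rare]\label{lem:coll}
Let $0<q\le1$, $\alpha=\sqrt\zeta/q$, and $L=I+(q^{-1}-1)P$. For every operator $Y$ on the two copies,
\[
\bigl\|L\,\mathcal N^{\otimes2}[Y]\,L-\mathcal N^{\otimes2}[Y]\bigr\|_1\le(2\alpha+\alpha^2)\|Y\|_1.
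\]
\end{lemma}

\begin{proof}
Let $W$ be a Stinespring isometry for $\mathcal N^{\otimes2}$, and let $e,e'$ be the independent $X$-errors of the two copies. The $Z$-errors commute with $P$, so
\[
W^\dagger PW=\sum_{x,x'}\Pr[e+e'=x+x']\,\proj{x,x'}\preceq\zeta I.
\]
Thus $\|PW\|\le\sqrt\zeta$, and $LW=W+\Delta$ with $\|\Delta\|\le\alpha$. The operator in the statement is a partial trace of $\Delta YW^\dagger+WY\Delta^\dagger+\Delta Y\Delta^\dagger$. Partial traces do not increase the trace norm.
\end{proof}

\begin{lemma}\label{lem:simb}
If the algorithm is device-only, then $O(T^2\sqrt\zeta\,2^n)$ nonadaptive classical queries suffice to estimate its acceptance probability within $1/10$, with probability at least $9/10$.
\end{lemma}

\begin{proof}
Let $q=10^4T\sqrt\zeta$. If $q\ge1$, read all of $F$. Assume $q<1$, and let $\mathcal U[Y]=U_FYU_F^\dagger$. With noise $\mathcal N$, the acceptance probability is
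\[
A=\tr\Bigl(M\,(\Lambda_T\circ\mathcal U\circ\mathcal N)\circ\dots\circ(\Lambda_1\circ\mathcal U\circ\mathcal N)[\rho]\Bigr),
\]
where the state $\rho$, the channels $\Lambda_t$, and the operator $0\preceq M\preceq I$ do not depend on $F$.

Form a random set $S\subseteq\bits^n$ by including each point independently with probability $q$, and let $R=q^{-1}\sum_{x\in S}\proj x$ act on the input register. Then
\begin{equation}\label{eq:mom}
\E R=I,\qquad\E[R\otimes R]=L.
\end{equation}
Draw $2T$ independent copies $R_1,R_1',\dots,R_T,R_T'$, and query $F$ on the corresponding sets. Let $\widetilde A\in\mathbb C$ be the expression for $A$ with the $t$-th occurrence of $\mathcal U$ replaced by
\[
Y\longmapsto U_FR_t\,Y\,R_t'U_F^\dagger.
\]
The queried values determine $U_FR_t$ and $R'_tU_F^\dagger$, so we can compute $\widetilde A$. It is linear in each of the $2T$ independent matrices, and hence $\E\widetilde A=A$.

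To compute the second moment, write $|\widetilde A|^2$ as a trace over two copies, the second being the entrywise complex conjugate of the first. Conjugation fixes $U_F$, $R_t$, $R_t'$, and $\mathcal N$. It takes states to states and channels to channels. Put $\Gamma_t=(\Lambda_t\circ\mathcal U)\otimes(\overline{\Lambda_t}\circ\mathcal U)$ and $\Psi[Y]=L\,\mathcal N^{\otimes2}[Y]\,L$. By independence and~\eqref{eq:mom},
\[
\E|\widetilde A|^2=\tr\Bigl((M\otimes\overline M)\,(\Gamma_T\circ\Psi)\circ\dots\circ(\Gamma_1\circ\Psi)[\rho\otimes\overline\rho]\Bigr).
\]
The same expression with $\mathcal N^{\otimes2}$ in place of $\Psi$ equals $A^2$. In the induced trace norm, channels have norm $1$. In that norm Lemma~\ref{lem:coll} gives $\|\Psi-\mathcal N^{\otimes2}\|\le2\alpha+\alpha^2$, and so $\|\Psi\|\le(1+\alpha)^2$. Replacing one $\Psi$ at a time and using $\alpha=10^{-4}/T$, we get
\[
\E|\widetilde A-A|^2=\E|\widetilde A|^2-A^2\le(2\alpha+\alpha^2)\sum_{t=0}^{T-1}(1+\alpha)^{2t}=(1+\alpha)^{2T}-1<3\cdot10^{-4}.
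\]
By Chebyshev's inequality, $|\widetilde A-A|>0.09$ has probability below $0.04$. The expected number of queries is at most $2Tq2^n$. Abort if the sampled sets contain more than $20$ times this many points, which has probability at most $0.05$. Otherwise output the real part of $\widetilde A$. Since $A$ is within $0.01$ of the true acceptance probability, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
If $T=2^{o(n)}$, then $\tau=o(n)$ and $\sqrt\zeta=2^{-(\frac12h(\lambda/2)-o(1))n}$. For (a), take the majority of a constant number of samples from Lemma~\ref{lem:sima}. For (b), compare the estimate of Lemma~\ref{lem:simb} with $1/2$.
\end{proof}

\section{Simon's Problem}

In Simon's problem, $f:\bits^n\to\bits^n$ is either a permutation, or is 2-to-1 with $f(x)=f(x+s)$ for some period $s\ne0$. The task is to decide which. Let $N=2^n$.

\subsection{Exponential lower bound}

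The quantum queries are confined to a small set $\Omega$ that does not depend on $s$. We show that they rarely touch $\Omega+s$. What remains is a classical search for a collision.

\begin{lemma}\label{lem:simon}
A $T$-query noisy-query algorithm distinguishes a uniform permutation from a uniform 2-to-1 function with a uniform nonzero period with advantage at most
\[
12\,T^{3/2}(1-\lambda/2)^{n/2}+T^2/N.
\]
\end{lemma}

\begin{proof}
Fix the subcubes of Lemma~\ref{lem:cube}. Let $\Omega$ be their union and $\mu=|\Omega|/N$. The \emph{view} of a run is its list of classical query points together with its output.

Let $g$ be a uniform permutation and $s$ an independent uniform nonzero string. In each pair $\{x,x+s\}$ choose a representative $\rep(x)$, by a rule that depends only on $\Omega$ and $s$ and picks a point of $\Omega$ whenever the pair contains one. Then $f=g\circ\rep$ is a uniform 2-to-1 function with period $s$. Let $W=\Omega\cup(\Omega+s)$, and let $g'$ agree with $f$ on $W$ and with $g$ outside $W$.

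\emph{From $g$ to $g'$.} If $g'(x)\ne g(x)$, then $\rep(x)=x+s\in\Omega$, so $x\in\Omega+s$. Purify the algorithm, implementing each classical query by copying its input to a new register before applying the oracle. Let $\ket{\phi_t}$ be the state just before the $t$-th of the $2T$ oracle applications in the run with $g$. Let $\Pi_s$ project the input register onto $\Omega+s$. By the hybrid argument of~\cite{BBBV}, that is, by changing one oracle application at a time, the final states under $g$ and $g'$ have Euclidean distance at most $2\sum_t\|\Pi_s\ket{\phi_t}\|$.

The states $\ket{\phi_t}$ do not depend on $s$, and each fixed $x$ lies in $\Omega+s$ with probability at most $|\Omega|/(N-1)\le2\mu$. Hence $\E_s\|\Pi_s\ket{\phi_t}\|\le\sqrt{2\mu}$. The joint distributions of $s$ and the view under $g$ and $g'$ are therefore within total variation distance $4T\sqrt{2\mu}\le6T\sqrt\mu$.

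Call a run \emph{bad} if two of its classical query points differ by $s$. Under $g$ the view is independent of $s$, so the run is bad with probability at most $\binom T2/(N-1)\le T^2/N$. Under $g'$ this probability is at most $T^2/N+6T\sqrt\mu$.

\emph{From $g'$ to $f$.} Condition on $s$ and on the common restriction of $f$ and $g'$ to $W$. All quantum queries, and all classical queries in $W$, now act identically in the two runs. Outside $W$, the function $g'$ is a uniform injection into $\bits^n\setminus f(W)$. The function $f$ is a uniform injection from the pairs outside $W$ into the same set. Sample these values only when a classical query asks for them. Until the run becomes bad, each new point outside $W$ receives a uniform unused value of $\bits^n\setminus f(W)$ in both runs. The runs can thus be coupled to agree unless the run with $g'$ is bad.

The total advantage is at most $12T\sqrt\mu+T^2/N$. Finally, average over the subcubes. We have $\E\mu\le T\,\E\,2^{-\mathrm{Bin}(n,\lambda)}=T(1-\lambda/2)^n$, and Jensen's inequality gives the claim.
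\end{proof}

\subsection{Proof of Theorem~\ref{thm:simon}}

\begin{proof}
Solving Simon's problem gives advantage at least $1/3$. Since $(1-\lambda/2)^{-n/3}\le\sqrt N$, Lemma~\ref{lem:simon} implies $T=\Omega((1-\lambda/2)^{-n/3})=\Omega(e^{\lambda n/6})$.

For the upper bound, if $\lambda\ge1/2$ then read all $2^n\le2^{2\lambda n}$ values classically. Otherwise, run Simon's circuit: Hadamards on the input register, the oracle, and Hadamards again. At the call, the input register is $Z^{e'}\ket+^{\otimes n}$, and the answer register is in a random basis state, which only shifts the values of $f$. As in Lemma~\ref{lem:fourier}, the measured input register is $y+e$, where $y$ is the noiseless outcome and $e$ has independent bits of rate $p_4$.

For a permutation, $y+e$ is uniform, so $\E(-1)^{v\cdot(y+e)}=0$ for all $v\ne0$. For period $s$ we have $s\cdot y=0$, so
\[
\E(-1)^{s\cdot(y+e)}=(1-\lambda)^{4|s|}\ge(1-\lambda)^{4n}.
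\]
By Hoeffding's inequality and a union bound, $O(n(1-\lambda)^{-8n})=2^{O(\lambda n)}$ runs estimate all $N-1$ of these means within $\frac13(1-\lambda)^{4n}$, with probability at least $2/3$. This decides the problem. The bound is on queries only; the post-processing examines every $v$.
\end{proof}

\section{Deferred Proofs}\label{app:defer}

\subsection{Proof of Lemma~\ref{lem:css}}

\begin{proof}
Choose a uniformly random ordered basis $v_1,\dots,v_m$ of $\F_2^m$. Its dual basis $v_1^*,\dots,v_m^*$ is also uniform. Set
\begin{align*}
E_0u&=\sum_{i\le\ell}u_iv_i,&S_0&=\operatorname{span}(v_{\ell+1},\dots,v_{\ell+r}),\\
E_1u&=\sum_{i\le\ell}u_iv_i^*,&S_1&=\operatorname{span}(v^*_{\ell+r+1},\dots,v^*_m).
\end{align*}
Each $C_b$ is a uniform subspace of codimension $r$, so it contains a given nonzero vector with probability at most $2^{-r}$. There are at most $2^{h(\theta)m}$ vectors of weight at most $\theta m$. With probability at least $1-2\cdot2^{h(\theta)m-r}\ge1/2$, both codes therefore have the required distance.

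By duality, $S_b^\perp=C_{1-b}$, and $E_bu\cdot(E_{1-b}u'+z)=u\cdot u'$ for $z\in S_{1-b}$. Hence
\[
H^{\otimes m}V_b\ket u=2^{(r-m)/2}\sum_{x\in C_{1-b}}(-1)^{E_bu\cdot x}\ket x=2^{-\ell/2}\sum_{u'}(-1)^{u\cdot u'}V_{1-b}\ket{u'}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clean}}

\begin{proof}
For $t=0$, use a single initial qubit. For $t>0$, consider the permutation of $\bits^3$ that exchanges $011$ and $100$. It leaves the majority in the first bit. Implement it exactly with two-qubit gates placed in every third layer, for a total depth $d_0$ that is an absolute constant divisible by $3$.

Say that a qubit in the state $\rho$ has \emph{error} $\bra1\rho\ket1$. Apply the noisy gadget to three independent qubits of error at most $\beta_0=6d_0\lambda$. The probability that noise replaces any qubit during the gadget is at most $3d_0\lambda$. The first output qubit therefore has error at most $3\beta_0^2+3d_0\lambda$, which is at most $\beta_0$ when $\lambda\le1/(36d_0)$.

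The initial qubits have error $\lambda/2\le\beta_0$. So a ternary tree of $\lfloor(t-1)/d_0\rfloor$ levels of gadgets outputs a qubit of error at most $\beta_0$. Between $1$ and $d_0$ layers remain, and they add at most $d_0\lambda$ to the error. In layer $t$, apply $Z$ with probability $1/2$, using a coin of the classical machine. This makes the averaged state diagonal and leaves its error unchanged. The lemma follows with $K_0=7d_0$.
\end{proof}

\end{document}
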